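\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{\Large\bf Minimax misclassification rates for high-dimensional data\\ under fourth-moment and trace conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax misclassification rates are derived for the two-population model in which Ahmad and Pavlenko proved their $U$-classifier consistent. The observations are unknown affine transforms of $p$ iid standardized components with fourth moments at most $\gamma>3$. The covariance traces are $O(p)$, the squared distance between the means is at least of order $p$, and the variance along the mean difference is bounded. For sample sizes of a common order $n$, the worst-case error of the $U$-classifier has exact order $p^{-2}+n^{-2}$, whereas the minimax error has exact order $p^{-2}+n^{-5}$. A linear classifier without tuning parameters attains it. If independence is relaxed to bounded kurtosis, or replaced by ellipticity with bounded kurtosis, the minimax order is $p^{-2}+n^{-4}$. For arbitrary sample sizes $4\le n_1\le n_2$, exact orders are obtained over all classifiers when the covariance matrices are equal, and over linear classifiers when they need not be. In the latter case linearity is costly: if $p\ge n_2^4$ and $n_1\ge C\log n_2$, a voting rule improves on the worst-case error of every linear classifier by a factor of order at least $\{n_2/(n_1\log n_2)\}^2$.
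\end{abstract}

\section{Introduction}\label{sec:intro}

We study how small the probability of misclassification can be made when two populations are high-dimensional and have only four moments. Let
\[
x_{ik}\in\mathbb R^p,\qquad k=1,\dots,n_i,
\]
be independent observations from population $\pi_i$, with mean $\mu_i$ and covariance matrix $\Sigma_i>0$, $i=1,2$. Put $\delta=\mu_1-\mu_2$, and label the populations so that $n_1\le n_2$. A further observation $x_0$ is to be assigned to one of them.

\citet{AP} analyze a bias-adjusted centroid rule, the $U$-classifier, which in another form goes back to \citet{CH} and \citet{AY14}. They prove consistency under remarkably weak conditions on the spectrum. With $\|\delta\|^2$ of order $p$, their conditions amount to $\tr\Sigma_i=O(p)$ and $\delta'\Sigma_i\delta=O(p)$, so any number of eigenvalues may diverge, at any speed that the trace allows. This generality is relevant. For the lymphoma study used in their first application, \citet{AY19} estimate that the largest eigenvalue carries 22\% and 39\% of the trace in the two groups.

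Chebyshev's inequality bounds the error of the $U$-classifier by $O(p^{-1}+n_1^{-1})$. We determine how far this can be improved without strengthening the assumptions. The table gives the exact orders of the worst-case error for all $p\ge2$ and $4\le n_1\le n_2$, when standardized fourth moments are bounded by a constant $\gamma>3$ (Theorem~\ref{thm:rates}).
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Independent components & Bounded kurtosis\\
\midrule
$U$-classifier & $p^{-2}+n_1^{-2}$ & $p^{-2}+n_1^{-2}$\\
Best linear classifier & $p^{-2}+n_1^{-5}$ & $p^{-2}+n_1^{-4}$\\
Best classifier, given $\Sigma_1=\Sigma_2$ & $p^{-2}+n_1^{-2}n_2^{-3}$ & $p^{-2}+n_1^{-2}n_2^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
If $n_2/n_1$ is bounded, the last two rows agree and give the minimax rate over all classifiers, with or without equal covariance matrices. Otherwise the second row need not be optimal. For $p\ge n_2^4$ and $n_1\ge C\log n_2$, a nonlinear rule reduces it by a factor of order $\{n_2/(n_1\log n_2)\}^2$ (Theorem~\ref{thm:vote}).

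It is well known that suppressing large eigenvalues can help. \citet{AY19} project out a fixed number of them and obtain consistency and a normal limit. Ridge discriminant rules are studied by \citet{SK} and \citet{DW}. Closest to our upper bounds are \citet{TCFB}, who bound the signal-to-noise ratio of the ridge classifier for populations with a common covariance matrix and opposite means. \citet{HVZ} allow heavy tails for the maximum margin classifier, with Chebyshev-type error bounds that involve the largest eigenvalue. The bounds in these last two papers hold on a high-probability event for the training data, and do not identify the order of a vanishing unconditional error. Closest to our lower bounds are \citet{MNS}, who show that a centroid rule is minimax for anisotropic normal mixtures when the direction of the mean is unrestricted. Our polynomial rates come from a mechanism absent under normality: a rare large deviation of $x_0$ in a direction that the training sample is too small to resolve.

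Sec.~\ref{sec:model} states the model and evaluates the $U$-classifier. Lower bounds are given in Sec.~\ref{sec:lower}, and a linear classifier attaining them in Sec.~\ref{sec:upper}. Sec.~\ref{sec:vote} treats nonlinear classification for unbalanced samples. The proofs are collected in the appendix.

\section{The two-sample problem}\label{sec:model}

\subsection{Model and assumptions}

Throughout, $p\ge2$ and $4\le n_1\le n_2$. We write
\begin{equation}\label{eq:model}
x_{ik}=\mu_i+z_{ik},\qquad z_{ik}=\Lambda_iy_{ik},\qquad \Sigma_i=\Lambda_i\Lambda_i'>0,
\end{equation}
where $\Lambda_i$ is $p\times p$ and the $y_{ik}$ are iid within each population, with mean $0$ and covariance matrix $I$. The new observation $x_0=\mu_i+z_0$ is independent of both samples. Fix $\gamma>3$, $\Delta>0$ and $0<\sigma^2\le T$.

\begin{assn}\label{as:kurt}
$\E(v'y_{ik})^4\le\gamma$ for all unit vectors $v$, $i=1,2$.
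\end{assn}
\begin{assn}\label{as:iid}
The entries of $y_{ik}$ are iid with fourth moment at most $\gamma$, $i=1,2$.
\end{assn}
\begin{assn}\label{as:par}
$\|\delta\|\ge\Delta$, $\ \tr\Sigma_i\le T$ and $\delta'\Sigma_i\delta\le\sigma^2\|\delta\|^2$, $i=1,2$.
\end{assn}

Let $\cK$ be the class of pairs of populations satisfying Assumptions~\ref{as:kurt} and~\ref{as:par}, and $\cI$ the class satisfying Assumptions~\ref{as:iid} and~\ref{as:par}. Then $\cI\subset\cK$ by Lemma~\ref{lem:kurt}. The subclasses with $\Sigma_1=\Sigma_2$ are denoted by $\cK_=$ and $\cI_=$.

The setting of Theorem~2 of \citet{AP} corresponds to $\cI$ with
\begin{equation}\label{eq:scale}
T=b_1p,\qquad \Delta^2=b_2p,\qquad \sigma^2=b_3\le b_1,
\end{equation}
for positive constants $b_1,b_2,b_3$. They assume $\mu_i'\Sigma_k\mu_j=O(p)$, which implies $\delta'\Sigma_k\delta=O(p)$. The examples in our lower bounds have $\mu_2=0$ and $\|\mu_1\|=\Delta$, so they also satisfy this original form of the condition. Their text calls $\Lambda_i$ known, although their classifier does not use it and functionals of $\Sigma_i$ are estimated. Here $\Lambda_i$ is unknown. The larger class $\cK$ accommodates elliptical distributions, such as the multivariate $t$ of their simulations.

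The error of a classifier is $\epsilon=\{\pi(2|1)+\pi(1|2)\}/2$. Here $\pi(j|i)$ is the probability, over the training data and $x_0$, of assigning an observation from $\pi_i$ to $\pi_j$. A classifier is \emph{linear} if it chooses $\pi_1$ exactly when $w'x_0>w_0$, where $(w,w_0)$ is any function of the training data. For a class $\cP$, put
\[
\epsilon^*(\cP)=\inf_{\text{all classifiers}}\ \sup_{\cP}\epsilon,\qquad
\epsilon^{\lin}(\cP)=\inf_{\text{linear classifiers}}\ \sup_{\cP}\epsilon .
\]
The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Constants depend only on $\gamma$, and also on $b_1,b_2,b_3$ when \eqref{eq:scale} is assumed.

\subsection{Worst-case error of the $U$-classifier}

For a positive definite matrix $Q$ and samples of sizes $\nu_1,\nu_2\ge2$, define
\begin{equation}\label{eq:AQ}
A_Q=x_0'Q(\bar x_1-\bar x_2)-\tfrac12(U_1-U_2),\qquad
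U_i=\frac{1}{\nu_i(\nu_i-1)}\sum_{k\ne r}x_{ik}'Qx_{ir}.
\end{equation}
The $U$-classifier uses the full samples and chooses $\pi_1$ if $A_I>0$. Let $s=\delta'Q\delta$, and let $V_i$ be $U_i$ computed from the $z_{ik}$. For $x_0$ from $\pi_i$ and $j\ne i$, expanding \eqref{eq:AQ} gives
\begin{equation}\label{eq:dec}
A_Q=(-1)^{i-1}\frac s2+\delta'Q(z_0-\bar z_j)+z_0'Q\bar z_1-z_0'Q\bar z_2-\frac{V_1}2+\frac{V_2}2 .
\end{equation}
We call $\delta'Q(z_0-\bar z_j)$ the \emph{linear term}, and $z_0'Q\bar z_1$, $z_0'Q\bar z_2$, $V_1$, $V_2$ the \emph{bilinear terms}. A term is \emph{large} if its absolute value is at least $s/10$. Misclassification requires a large term. This yields the upper bound in the following theorem, proved in Appendix~\ref{pf:U}.

\begin{thm}\label{thm:U}
If $\cP$ is any of $\cI_=,\cI,\cK_=,\cK$, the $U$-classifier satisfies
\[
\sup_{\cP}\epsilon\asymp\min\Big\{1,\ \frac{\sigma^4}{\Delta^4}+\frac{T^4}{n_1^2\Delta^8}\Big\}.
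\]
\end{thm}

The second term is caused by a single eigenvalue of order $T$. Its eigenvector is easily learned from the data, so one should not expect this term to be optimal.

\section{Lower bounds for misclassification probabilities}\label{sec:lower}

The optimal error is governed by the quantity
\[
a_m=\frac{T}{\Delta^2\sqrt{n_1m}},
\]
where $m$ is the number of observations available for learning the covariance structure. The next theorem is proved in Appendix~\ref{pf:lower}.

\begin{thm}\label{thm:lower}
\textup{(a)} $\epsilon^*(\cK_=)\ge\epsilon^*(\cI_=)\ge c\min\{1,\sigma^4/\Delta^4\}$.

\textup{(b)} If $p\ge2(n_1+n_2)+2$, then, with $m=n_2$,
\begin{equation}\label{eq:lower}
\epsilon^*(\cK_=)\ge c\min\{1,a_m^4\},\qquad
\epsilon^*(\cI_=)\ge c\min\Big\{1,\ \frac{a_m^4}{m}+e^{-C/a_m^2}\Big\}.
\end{equation}

\textup{(c)} If $p\ge2n_1+2$, the two bounds in \eqref{eq:lower} hold with $m=n_1$ for $\epsilon^{\lin}(\cK)$ and $\epsilon^{\lin}(\cI)$, respectively, however large $n_2$ is.

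The bounds for $\cK$ and $\cK_=$ remain true if the populations are required to be elliptical.
\end{thm}

The exponents can be understood informally as follows. Take $n_1=n_2=n$ in \eqref{eq:scale}, and spread the trace over a multiple of $n$ unknown directions orthogonal to $\delta$. The unit vector $\delta/\|\delta\|$ can then be estimated only to within about $1/n$ along each of these directions. A displacement of $x_0$ by $n\sqrt p$ along one of them therefore makes its class ambiguous. This displacement is $n^{3/2}$ standard deviations, to which a bounded fourth moment can give probability $n^{-6}$. There are about $n$ directions, and the total is $n^{-5}$. An elliptical distribution inflates all directions at once. A factor $n$ then suffices, and it can have probability $n^{-4}$.

In the proof, the heavy part of the component distribution is chosen so that one outlying component, after a random rotation, produces an exactly normal vector with inflated variance. Parts (b) and (c) then reduce to a single normal testing problem. As usual for minimax bounds, the unfavorable distributions depend on $n_1$, $n_2$ and $p$.

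\section{A rate-optimal linear classifier}\label{sec:upper}

\subsection{Construction and motivation}

We retain the form \eqref{eq:AQ} and learn $Q$ from a pilot sample of $m\ge1$ differences, $k=1,\dots,m$:
\begin{align}
d_k&=(x_{1,2k-1}-x_{1,2k})+(x_{2,2k-1}-x_{2,2k}), && m\le n_1/4,\quad\text{in general};\label{eq:pilotG}\\
d_k&=x_{2,2k-1}-x_{2,2k}, && m\le n_2/4,\quad\text{if }\Sigma_1=\Sigma_2.\label{eq:pilotH}
\end{align}
Define
\[
S=\frac1m\sum_{k=1}^md_kd_k',\qquad \rho=\frac{\tr S}{m},\qquad Q=\rho(S+\rho I)^{-1},
\]
with $Q=I$ if $\rho=0$. Compute $A_Q$ from the observations not used in the pilot, so that $\nu_i\ge n_i/2$. The rule is
\[
\text{choose $\pi_1$ when $A_Q>0$, and $\pi_2$ when $A_Q\le0$.}
\]
A ridge parameter of this type was proposed by \citet{SK}. It reduces every large variance to order $T/m$, without estimating the number of large eigenvalues. The $U$-statistics still remove the bias due to unequal traces. With \eqref{eq:pilotG} and $m=\lfloor n_1/4\rfloor$, the rule uses none of $T,\sigma,\Delta,\gamma$.

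\subsection{Misclassification rate}

The following bound, proved in Appendix~\ref{pf:upper}, is unconditional. In particular, it includes the effect of outliers in the training data.

\begin{thm}\label{thm:upper}
Suppose that $m\le n_1$ or $m\sigma^2\le T$. With the pilot \eqref{eq:pilotG},
\[
\sup_{\cK}\epsilon\le C\Big(\frac{\sigma^4}{\Delta^4}+a_m^4+e^{-cm}\Big),\qquad
\sup_{\cI}\epsilon\le C\Big(\frac{\sigma^4}{\Delta^4}+\frac{a_m^4}{m}+e^{-c/a_m^2}+e^{-cm}\Big).
\]
With the pilot \eqref{eq:pilotH}, the same bounds hold over $\cK_=$ and $\cI_=$.
\end{thm}

Every term other than $e^{-cm}$ has a counterpart in Theorem~\ref{thm:lower}. Under \eqref{eq:scale} that term is negligible, and we obtain the table of Sec.~\ref{sec:intro}; see Appendix~\ref{pf:rates}.

\begin{thm}\label{thm:rates}
Assume \eqref{eq:scale}. For all $p\ge2$ and $4\le n_1\le n_2$, the worst-case error of the $U$-classifier over each of the four classes is of exact order $p^{-2}+n_1^{-2}$, while
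\begin{align*}
\epsilon^{\lin}(\cI)&\asymp p^{-2}+n_1^{-5}, & \epsilon^{\lin}(\cK)&\asymp p^{-2}+n_1^{-4},\\
\epsilon^*(\cI_=)&\asymp p^{-2}+n_1^{-2}n_2^{-3}, & \epsilon^*(\cK_=)&\asymp p^{-2}+n_1^{-2}n_2^{-2}.
\end{align*}
The first line is attained by \eqref{eq:pilotG} with $m=\lfloor n_1/4\rfloor$, and the second by \eqref{eq:pilotH} with $m=\min\{\lfloor n_2/4\rfloor,p\}$. If $n_2/n_1$ is bounded, then, with constants depending also on that bound,
\[
\epsilon^*(\cI)\asymp p^{-2}+n_1^{-5},\qquad \epsilon^*(\cK)\asymp p^{-2}+n_1^{-4}.
\]
The statements for $\cK$ and $\cK_=$ also hold for their elliptical subclasses.
\end{thm}

\section{Unbalanced samples and the price of linearity}\label{sec:vote}

\citet{AP} emphasize that their classifier is linear even when $\Sigma_1\ne\Sigma_2$. By Theorem~\ref{thm:rates}, the optimal rate for linear classifiers then depends only on $p$ and the smaller sample size. A nonlinear rule can use the larger sample too. It can treat an observation whose score varies greatly across subsamples as probably coming from the poorly learned population.

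Let $W$ be the sum of $d_{ik}d_{ik}'$ over $i=1,2$ and $k\le\lfloor n_i/4\rfloor$, where $d_{ik}=x_{i,2k-1}-x_{i,2k}$. Put $Q=(I+W/T)^{-1}$. For an integer $1\le J\le n_1/4$, form $J$ disjoint blocks of size $\lfloor n_1/(2J)\rfloor$ from the unused part of the first sample. Compute $A_Q$ from each block together with the unused part of the second sample. The rule is
\[
\text{choose $\pi_1$ exactly when at least $J/(16\gamma)$ of the $J$ scores are positive.}
\]
This is an asymmetric version of the median-of-means device \citep{NY}. Unlike the preceding rule, it uses $T$ and $\gamma$. Its error is bounded in Appendix~\ref{pf:vote}.

\begin{thm}\label{thm:vote}
Assume \eqref{eq:scale}. The voting rule satisfies
\[
\sup_{\cK}\epsilon\le C\Big(\frac{n_2^2}{p^2}+\frac{J^2}{n_1^2n_2^2}+e^{-cJ}\Big),\qquad
\sup_{\cI}\epsilon\le C\Big(\frac{n_2^2}{p^2}+\frac{J^2}{n_1^3n_2^2}+e^{-cJ}\Big).
\]
Consequently, there is a constant $C_0$ such that, if $p\ge n_2^4$ and $n_1\ge C_0\log n_2$,
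\begin{equation}\label{eq:sandwich}
\frac{c}{n_1^2n_2^2}\le\epsilon^*(\cK)\le\frac{C\log^2n_2}{n_1^2n_2^2},\qquad
\frac{c}{n_1^2n_2^3}\le\epsilon^*(\cI)\le\frac{C\log^2n_2}{n_1^3n_2^2},
\end{equation}
and $\epsilon^{\lin}(\cP)/\epsilon^*(\cP)\ge c\{n_2/(n_1\log n_2)\}^2$ for $\cP=\cK$ and $\cP=\cI$.
\end{thm}

In this range and under bounded kurtosis, dropping the assumption $\Sigma_1=\Sigma_2$ thus costs linear classifiers a factor of order $(n_2/n_1)^2$. It costs the best classifier at most a factor of order $\log^2n_2$.

\section{Discussion and conclusions}

For comparable sample sizes, the term $n^{-2}$ in the worst-case error of the $U$-classifier can be improved to $n^{-5}$ in the same model, and no further. Two of the three additional powers of $n$ come from learning the metric, and the third comes from independence of the components. The term $p^{-2}$ cannot be improved even when the populations are known.

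The gaps in \eqref{eq:sandwich} remain open. For unequal covariance matrices and strongly unbalanced samples, we have determined the rate over all classifiers only up to a factor $\log^2n_2$ for $\cK$ and a factor $(n_2/n_1)\log^2n_2$ for $\cI$, and only in the stated range of $p$ and $n_1$. All our results concern orders of magnitude. The constants are not optimized, and no numerical advantage is claimed for very small samples, where sample splitting has a cost.

\appendix

\section{Tails of Quadratic and Bilinear Forms}

A centered random vector $\xi$ is said to have \emph{kurtosis at most} $\gamma$ if $\E(v'\xi)^4\le\gamma\{\E(v'\xi)^2\}^2$ for all $v$. We write $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Inequalities between symmetric matrices are in the positive semidefinite order.

\begin{lem}\label{lem:kurt}
For $\gamma\ge3$, kurtosis at most $\gamma$ is preserved by linear maps and by sums of independent vectors. It implies $\E\|\xi\|^4\le\gamma(\E\|\xi\|^2)^2$ and, for scalar $\xi$, $\PP(\xi\ge0)\ge1/(4\gamma)$.
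\end{lem}

\begin{proof}
Linear maps are immediate. Sums follow from $\E(\xi_1+\xi_2)^4=\E\xi_1^4+6\E\xi_1^2\E\xi_2^2+\E\xi_2^4$ for independent centered scalars. The bound on the norm follows by summing $\E\xi_k^2\xi_l^2\le\gamma\,\E\xi_k^2\,\E\xi_l^2$ over pairs of coordinates. For scalar $\xi$, the H\"older and Cauchy--Schwarz inequalities give
$\E\xi^2/\gamma\le(\E|\xi|)^2=4(\E\xi_+)^2\le4\,\E\xi^2\,\PP(\xi\ge0)$; the case $\xi=0$ is trivial.
\end{proof}

We use the Fuk--Nagaev inequality \citep{Nag} in the following form. For independent centered scalars $\xi_l$ and $x>0$, with absolute constants,
\begin{equation}\label{eq:FN}
\PP\Big(\Big|\sum_l\xi_l\Big|\ge x\Big)\le\frac{C}{x^4}\sum_l\E\xi_l^4+2\exp\Big(-\frac{cx^2}{\sum_l\E\xi_l^2}\Big).
\end{equation}

\begin{lem}\label{lem:bil}
Let $Q$ be fixed and $B=\Lambda_i'Q\Lambda_j$. Let $X=z_0'Q\bar z_j$ with $x_0$ from $\pi_i$, or let $X=V_j$ with $i=j$. In both cases let the sample from $\pi_j$ have size $\nu\ge2$. For $t>0$, put
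\[
F=\frac{\|B\|_F^2}{\nu t^2},\qquad G=\frac{\|B\|_{\op}^2}{\nu t^2}.
\]
Then $\PP(|X|\ge t)\le C\min\{F,F^2\}$ under Assumption~\ref{as:kurt}, and $\PP(|X|\ge t)\le C(FG+e^{-c/F})$ under Assumption~\ref{as:iid}.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:kurt}, sums of the $y_{jk}$ normalized to have covariance matrix $I$ satisfy the same assumption as the $y_{jk}$. Consider therefore independent standardized vectors $y,\tilde y$ satisfying that assumption. Under Assumption~\ref{as:kurt},
\begin{equation}\label{eq:bil4}
\E(y'B\tilde y)^4\le\gamma\,\E\|B'y\|^4\le\gamma^2\|B\|_F^4.
\end{equation}

Under Assumption~\ref{as:iid}, put $v=B'y$ and $Y=\|v\|^2$, so that $\E Y=\|B\|_F^2$. Then
\[
\sum_l\E v_l^4\le\gamma\sum_l\|Be_l\|^4\le\gamma\|B\|_{\op}^2\|B\|_F^2 .
\]
With $M=BB'$, independence also gives
\[
\Var Y=2\sum_{k\ne l}M_{kl}^2+\sum_k(\E y_k^4-1)M_{kk}^2\le\gamma\|B\|_{\op}^2\|B\|_F^2 .
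\]
Distinguishing $Y\le2\E Y$ from $Y>2\E Y$, and using $e^{-1/u}\le u^2$, we have
\[
e^{-cx^2/Y}\le e^{-cx^2/(2\E Y)}+Cx^{-4}(Y-\E Y)^2 .
\]
Applying \eqref{eq:FN} conditionally on $y$ and taking expectations now yields
\begin{equation}\label{eq:bilFN}
\PP(|y'B\tilde y|\ge x)\le Cx^{-4}\|B\|_{\op}^2\|B\|_F^2+2e^{-cx^2/\|B\|_F^2}.
\end{equation}
Since $z_0'Q\bar z_j=y'B\tilde y/\sqrt\nu$, the bounds $CF^2$ and $C(FG+e^{-c/F})$ follow in the first case.

For $V_j$ we use the averaging argument of \citet{Hoe}. Split the sample into parts of sizes $\lfloor\nu/2\rfloor$ and $\lceil\nu/2\rceil$, whose product is at least $\nu/2$. Let $X^*$ be the $Q$-inner product of the two centered means. Then $V_j$ is the average of $X^*$ over all such splits. Jensen's inequality and \eqref{eq:bil4} give $\E V_j^4\le C\|B\|_F^4/\nu^2$, and hence the bound $CF^2$. Under Assumption~\ref{as:iid}, Jensen's inequality and \eqref{eq:bilFN} give
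\[
\PP(|V_j|\ge t)\le\frac2t\,\E\Big(|X^*|-\frac t2\Big)_+\le C\int_{1/2}^\infty\big(FGx^{-4}+e^{-cx^2/F}\big)\,dx .
\]
This proves the required bound for $F\le1$; for $F>1$ it is trivial. Finally, $\min\{1,F^2\}\le F$.
\end{proof}

The next lemma is a regularized form of the lower-tail bounds of \citet{KM} and \citet{Oli}. We include a proof along the lines of the former.

\begin{lem}\label{lem:low}
Let $d_1,\dots,d_m$ be iid centered vectors with kurtosis at most $\gamma$ and covariance matrix $\Omega>0$. Put $\tau=\tr\Omega$ and $S=m^{-1}\sum_kd_kd_k'$. With probability at least $1-2e^{-cm}$,
\[
\tr S\ge\tau/2\qquad\text{and}\qquad\Omega\le C\Big(S+\frac\tau mI\Big).
\]
\end{lem}

\begin{proof}
For iid nonnegative $X_k$, the inequality $e^{-x}\le1-x+x^2/2$, $x\ge0$, and Chernoff's method give $\PP(\bar X\le\E X_1/2)\le\exp\{-m(\E X_1)^2/(8\E X_1^2)\}$. With $X_k=\|d_k\|^2$, the first assertion therefore fails with probability at most $e^{-m/(8\gamma)}$.

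Put $\rho_0=1024\gamma\tau/m$ and $\mathcal V=\{v:v'\Omega v=1,\ \rho_0\|v\|^2\le1\}$. It suffices to show that $v'Sv\ge1/2$ on $\mathcal V$, because then $S+\rho_0I\ge\Omega/2$. We may assume $\mathcal V$ is nonempty. The function $f(x)=\min\{x^2,\gamma\}$ is $2\sqrt\gamma$-Lipschitz. It satisfies $f(x)\ge x^2-x^4/(4\gamma)$, so $\E f(v'd_1)\ge3/4$ on $\mathcal V$. Let
\[
Z=\sup_{v\in\mathcal V}\Big\{\E f(v'd_1)-\frac1m\sum_kf(v'd_k)\Big\}.
\]
With independent random signs $r_k$, symmetrization and contraction \citep{BLM} give
\[
\E Z\le4\sqrt{\gamma/\rho_0}\ \E\Big\|\frac1m\sum_kr_kd_k\Big\|\le4\sqrt{\frac{\gamma\tau}{m\rho_0}}=\frac18 .
\]
Changing one $d_k$ changes $Z$ by at most $\gamma/m$. The bounded differences inequality thus gives $\PP(Z>1/4)\le e^{-m/(32\gamma^2)}$. If $Z\le1/4$, then $v'Sv\ge1/2$ on $\mathcal V$.
\end{proof}

\section{Main Proofs}

The lower bounds use two families of distributions. Put $\kappa=\min\{1,\gamma-3\}$, and let the noise be $z=\Gamma\xi$ with $\Gamma$ nonsingular.
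\begin{itemize}
\item[(I)] The entries of $\xi$ are iid. Each is $N(0,1)$ with probability $1-\alpha$, and a copy of a symmetric variable $h$ with probability $\alpha$, where $\E h^2\ge1$ and $\alpha\E h^4\le\kappa$.
\item[(E)] The vector $\xi$ is $N(0,I)$ with probability $1-\alpha$, and $N(0,LI)$ with probability $\alpha=\kappa/(3L^2)$, where $L\ge1$.
\end{itemize}
In both cases an entry of $\xi$ has variance in $[1,2]$ and fourth moment at most $3+\kappa\le\gamma$. After standardization, (I) satisfies Assumption~\ref{as:iid}, while (E) is elliptical and satisfies Assumption~\ref{as:kurt}. In both cases $\Sigma\le2\Gamma\Gamma'$.

\subsection{Proof of Theorem \ref{thm:U}}\label{pf:U}

Take $Q=I$ in \eqref{eq:dec}, so that $s=\|\delta\|^2$. The linear term has variance at most $2\sigma^2\|\delta\|^2$ and kurtosis at most $\gamma$. It is therefore large with probability at most $C\sigma^4/\Delta^4$. For the bilinear terms, $\|B\|_F^2=\tr(\Sigma_i\Sigma_j)\le T^2$, and Lemma~\ref{lem:bil} gives the bound $CT^4/(n_1^2\Delta^8)$. This proves the upper bound.

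The first term of the lower bound is Theorem~\ref{thm:lower}(a), proved below. For the second, put $\lambda=T/4$ and $L=\max\{1,n_1\Delta^4/\lambda^2\}$. Take $\mu_1=\Delta e_1$, $\mu_2=0$ and, in both populations, $\Gamma=\diag(\eta,\sqrt\lambda,\eta,\dots,\eta)$. Use (E), or use (I) with $h\sim N(0,L)$ and $\alpha=\kappa/(3L^2)$. Assumption~\ref{as:par} holds for small $\eta>0$.

As $\eta\to0$, \eqref{eq:dec} converges almost surely to $(-1)^{i-1}\Delta^2/2+Y$, where
\[
Y=\lambda\xi_0(\bar\xi_1-\bar\xi_2)+Y'.
\]
Here the $\xi$'s refer to second coordinates, and $Y'$ depends only on the training data. The law of $Y$ does not depend on $i$. Given the mixture indicators, $\bar\xi_1-\bar\xi_2$ is centered normal with variance at least $1/n_1$. By Fatou's lemma and the symmetry of $\xi_0$,
\[
\liminf_{\eta\to0}2\epsilon\ge\PP\Big(|Y|>\frac{\Delta^2}2\Big)
\ge\frac12\PP\Big(\lambda|\xi_0(\bar\xi_1-\bar\xi_2)|>\frac{\Delta^2}2\Big)
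\ge\frac\alpha2\PP\Big(|g_1g_2|>\frac12\Big),
\]
where $g_1,g_2$ are independent standard normal variables. Since $\alpha\asymp\min\{1,T^4/(n_1^2\Delta^8)\}$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We first treat the normal testing problem to which (b) and (c) are reduced.

\begin{lem}\label{lem:core}
Let $N\ge1$, $D=2N+1$, and let $u$ be uniform on the unit sphere of $\mathbb R^{D+1}$. Suppose that we observe
\[
x_k=t_ku+s_kg_k,\qquad k=0,\dots,N,
\]
where, given $u$, the $g_k$ are iid $N(0,I-uu')$. The constants satisfy $s_k\ge\sqrt\lambda>0$ for all $k$, and $\sum_{k\ge1}t_k^2=n_1\Delta^2$. Let $t^{(1)},t^{(2)}$ be distinct points of $[-\Delta,\Delta]$. For every test of $t_0=t^{(1)}$ against $t_0=t^{(2)}$, possibly randomized, the two error probabilities sum to at least
\[
c\exp\Big(-\frac{Cn_1\Delta^4}{N\lambda s_0^2}\Big).
\]
The same holds if independent $N(0,\eta_k^2I)$ noise is added to each $x_k$.
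\end{lem}

\begin{proof}
The added noise is a form of randomization, so we omit it. Under both hypotheses, the joint law of the observations is orthogonally invariant. Averaging a test over the orthogonal group, we may assume that it depends only on their Gram matrix.

Let $X=(x_1,\dots,x_N)$, $Z=(s_1g_1,\dots,s_Ng_N)$ and $t=(t_1,\dots,t_N)'$. The Gram matrix is equivalent to the triple
\[
M=X'X-tt'=Z'Z,\qquad \zeta=M^{-1/2}X'x_0/s_0,\qquad \omega=\|x_0\|^2/s_0^2 .
\]
The law of $M$ is the same under both hypotheses. The columns of $ZM^{-1/2}$ are orthonormal vectors in the $D$-dimensional space $u^\perp$. Hence, given $M$ and under hypothesis $i$,
\[
\zeta\sim N(\theta_i,I),\qquad \theta_i=\frac{t^{(i)}}{s_0}M^{-1/2}t,\qquad
\omega=\frac{(t^{(i)})^2}{s_0^2}+\|\zeta-\theta_i\|^2+\chi,
\]
where $\chi\sim\chi^2_{N+1}$ is independent of $\zeta$.

The smallest possible sum of error probabilities is the \emph{overlap}, that is, the integral of the minimum of the two densities. Put $\ell=\|\theta_1-\theta_2\|$, and consider the slab of $\zeta$ within distance $1$ of the hyperplane bisecting $\theta_1$ and $\theta_2$. On this slab the two normal densities have overlap at least $2\phi(\ell/2+1)\ge ce^{-\ell^2/4}$, where $\phi$ is the standard normal density. For $\zeta$ in the slab, the two conditional laws of $\omega$ are translates of $\chi^2_{N+1}$, with shifts differing by some $b\le\Delta^2/s_0^2+2\ell$.

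Write $k=N+1$. The density of $\chi^2_k$ decreases on $[k,\infty)$, so the overlap of these translates is at least $P_b=\PP(\chi^2_k\ge k+b)$. The variable $(1+b/k)\chi^2_k$ exceeds $k+b$ with probability $\PP(\chi_k^2\ge k)\ge1/60$, by Lemma~\ref{lem:kurt} with kurtosis at most $15$. Its Kullback--Leibler divergence from $\chi^2_k$ is $\{b-k\log(1+b/k)\}/2\le b^2/(4k)$. The data processing inequality gives
\[
\frac1{60}\log\frac1{P_b}\le\frac{b^2}{4k}+\log2 .
\]
The overlap given $M$ is therefore at least $c\exp[-C\{\ell^2+\Delta^4/(Ns_0^4)\}]$.

By the formula for the mean of an inverse Wishart matrix,
\[
\E M^{-1}=\frac{\diag(s_1^{-2},\dots,s_N^{-2})}{D-N-1}\le\frac{I}{N\lambda}.
\]
Thus $\E\ell^2\le4n_1\Delta^4/(N\lambda s_0^2)$. Jensen's inequality and $s_0^2\ge\lambda$ finish the proof.
\end{proof}

\paragraph{Part (a).}
Take $\mu_1=\Delta e_1$, $\mu_2=0$, $L=\max\{1,\Delta^2/\sigma^2\}$ and $\Gamma=\diag(\sigma/2,\eta,\dots,\eta)$. Use (E), or use (I) with $h\sim N(0,L)$ and $\alpha=\kappa/(3L^2)$. Since $\sigma^2\le T$, Assumption~\ref{as:par} holds for small $\eta$. Condition on the event, of probability $\alpha$, that the first coordinate of $z_0$ is $N(0,L\sigma^2/4)$. The other coordinates are then independent of it and have the same law in both populations. Even with all parameters known, $\epsilon\ge\alpha\Phi(-\Delta/(\sigma\sqrt L))\ge\alpha\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

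\paragraph{Part (b): the prior.}
Put $N=n_1+n_2$, $D=2N+1$, $\lambda=T/(4D)$ and $a=a_N\asymp a_{n_2}$. Let $O$ be Haar distributed on the orthogonal group of the first $D+1$ coordinates, and the identity on the others. Let $u$ be its first column. Take $\mu_1=\Delta u$, $\mu_2=0$ and, in both populations,
\[
\Gamma=O\diag\big(\eta,\underbrace{\sqrt{\lambda+\eta^2},\dots,\sqrt{\lambda+\eta^2}}_{D},\eta,\dots,\eta\big).
\]
Then $\tr\Sigma\le T/2+2p\eta^2$ and $u'\Sigma u\le2\eta^2$. For small $\eta$, Assumption~\ref{as:par} therefore holds for every $O$. The worst-case error is at least the error averaged over $O$.

We shall condition on mixture indicators, which are independent of $O$ and of the class of $x_0$. After each conditioning below, the last $p-D-1$ coordinates are independent of everything else and act only as randomization. On the first $D+1$ coordinates, $\Gamma\Gamma'=\lambda(I-uu')+\eta^2I$. We apply Lemma~\ref{lem:core} with $t_k=\Delta$ for the first sample, $t_k=0$ for the second, and $t_0\in\{\Delta,0\}$. Whenever $s_0^2\ge L\lambda$, its bound is at least
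\begin{equation}\label{eq:coreL}
c\exp\{-C/(La^2)\}.
\end{equation}
Normal populations, with $L=1$, give the lower bound $ce^{-C/a^2}$. This proves both inequalities in \eqref{eq:lower} if $a\ge1$. From now on let $a<1$ and $L=a^{-2}$, so that \eqref{eq:coreL} is a positive constant.

\paragraph{Part (b): elliptical populations.}
Use (E), and condition on all the mixture indicators. With probability $\alpha=\kappa a^4/3$, the observation $x_0$ comes from the inflated component. On that event Lemma~\ref{lem:core} applies with $s_0^2=L\lambda$ and $s_k^2\in\{\lambda,L\lambda\}$. The averaged error is thus at least $ca^4$.

\paragraph{Part (b): independent components.}
Let $R$ be binomial with parameters $N$ and $1-1/L$. Given $R$, let $H\sim L\chi^2_{2R+1}$. For $x\ge0$,
\[
\E e^{-xH}=(1+2Lx)^{-1/2}\Big(\frac1L+\frac{1-1/L}{1+2Lx}\Big)^N=\frac{(1+2x)^N}{(1+2Lx)^{D/2}}.
\]
Consequently, with an independent chi-squared variable on the left,
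\begin{equation}\label{eq:selfdec}
H+\chi^2_{D-1}\ \text{ has the law of }\ L\chi^2_D .
\end{equation}
This is an instance of the self-decomposability of gamma laws \citep[see][]{GL}.

Let $h=\pm\sqrt H$, with an independent fair sign. Then $\E h^2\ge1$ and $\E h^4\le L^2D(D+2)\le3L^2D^2$. We may therefore use (I) with $\alpha=\kappa/(3L^2D^2)$.

Consider the first $D+1$ entries of $\xi$ in all $N+1$ observations. Condition on the event that exactly one of them is drawn from $h$, and that it is one of the entries $2,\dots,D+1$ belonging to $x_0$. Since $(N+1)(D+1)\le D^2$, this event has probability at least
\[
D\alpha(1-\alpha)^{D^2}\ge\tfrac23D\alpha\ge ca^4/N .
\]

On this event the first $D+1$ coordinates of the training data are normal given $O$, with a law depending on $O$ only through $u$. Given $u$, columns $2,\dots,D+1$ of $O$ thus form a uniformly distributed orthonormal basis of $u^\perp$, independent of the training data. It follows that the component of $z_0$ in $u^\perp$ is spherically symmetric and independent of the training data, given $u$. By \eqref{eq:selfdec}, its squared norm has the law of $L(\lambda+\eta^2)\chi^2_D$, so this component is exactly normal. The component along $u$ is an independent $N(0,\eta^2)$ variable.

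Lemma~\ref{lem:core} now applies with $s_0^2=L(\lambda+\eta^2)-\eta^2\ge L\lambda$, $s_k^2=\lambda$ for $k\ge1$, and $\eta_k=\eta$. The averaged error is at least $ca^4/N$. Together with the bound for normal populations, this proves (b).

\paragraph{Part (c).}
Construct $\pi_1$ as in (b), but with $N=n_1$, and let $\pi_2$ be $N(0,\eta^2I)$. For a linear classifier, put $e=\PP\{w'(\delta+z_0)\le0\}$, where $z_0$ is the noise of $\pi_1$ and the probability includes the prior. Given the training data, if $w_0<0$ the error for $\pi_2$ is at least $1/2$. If $w_0\ge0$, the error for $\pi_1$ is at least the conditional probability that $w'(\delta+z_0)\le0$. The averaged error is therefore at least $e/4$.

Now use the sign of $w'x_0$ to test $x_0=\delta+z_0$ against $x_0=-\delta+z_0$. Since $z_0$ is symmetric, the two error probabilities sum to at most $2e$. The second sample is independent of $O$ and acts only as randomization. The arguments for (b) thus apply to this test, with $t_0\in\{\Delta,-\Delta\}$ and $a=a_{n_1}$. They bound $2e$ from below as required. \qed

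\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

It suffices to treat $m\sigma^2\le T$. Otherwise $m\le n_1$, and we enlarge the class by replacing $T$ with $m\sigma^2$. The new value of $a_m^2$ is at most $\sigma^4/\Delta^4$, which we may assume is at most $1$. All terms containing the new $a_m$ are then bounded by $C\sigma^4/\Delta^4$.

Write $a=a_m$ and $r=T/m\ge\sigma^2$. For either pilot, the $d_k$ are iid, centered and of kurtosis at most $\gamma$. Their covariance matrix $\Omega$ satisfies
\[
\Sigma_1,\Sigma_2\le\Omega,\qquad \tau=\tr\Omega\le4T,\qquad \delta'\Omega\delta\le4\sigma^2\|\delta\|^2 .
\]
Put $Y=\delta'S\delta/\|\delta\|^2$. Then
\begin{equation}\label{eq:Y}
\E Y\le4\sigma^2,\qquad \E Y^2\le C\sigma^4,\qquad \Var Y\le C\sigma^4/m .
\end{equation}

At a cost of $2e^{-cm}$, we restrict attention to the event of Lemma~\ref{lem:low}. On it,
\begin{equation}\label{eq:good}
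\tau\le2m\rho,\qquad \Omega\le C(S+\rho I)=C\rho Q^{-1}.
\end{equation}
Let $q=\|\Omega^{1/2}Q\Omega^{1/2}\|_{\op}$. Since $Q\le I$ and $\|\Omega^{-1/2}\Lambda_i\|_{\op}\le1$, every $B=\Lambda_i'Q\Lambda_j$ satisfies
\begin{equation}\label{eq:B}
\|B\|_{\op}\le q\le C\min\{\rho,T\},\qquad \|B\|_F^2\le q\tau .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:s}
s\ge\frac{\|\delta\|^4}{\delta'Q^{-1}\delta}=\frac{\rho\|\delta\|^2}{\rho+Y}.
\end{equation}
We bound the probability of a large term conditionally on the pilot, and then take expectations.

\paragraph{The linear term.}
It is large with conditional probability at most $Cv^2$, where $v=\delta'Q\Omega Q\delta/s^2$. By \eqref{eq:good} and $(I-Q)(S+\rho I)(I-Q)=S^2(S+\rho I)^{-1}\le S$,
\[
\delta'Q\Omega Q\delta\le2\delta'\Omega\delta+2\delta'(I-Q)\Omega(I-Q)\delta\le C(\sigma^2+Y)\|\delta\|^2 .
\]
If $Y\le\rho$, then \eqref{eq:s} gives $v\le C(\sigma^2+Y)/\Delta^2$. If $Y>\rho$, we use instead $\delta'Q\Omega Q\delta\le C\rho s$, which gives $v\le C\rho/s\le CY/\Delta^2$. By \eqref{eq:Y}, the linear term contributes at most $C\sigma^4/\Delta^4$.

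\paragraph{The bilinear terms.}
Apply Lemma~\ref{lem:bil} with $t=s/10$ and $\nu\ge n_1/2$. Put $R=1+\min\{\rho/r,m\}$, and note that $a^2=mr^2/(n_1\Delta^4)$. If $Y\le\rho$, then \eqref{eq:B} and \eqref{eq:s} give
\begin{equation}\label{eq:FG}
F\le Ca^2R,\qquad G\le Ca^2R^2/m .
\end{equation}
If $Y>\rho$, then $s\ge\Delta^2\rho/(2Y)$, $q\le C\rho$ and $\tau\le2m\rho$, so that
\[
F\le\frac{CmY^2}{n_1\Delta^4},\qquad G\le\frac{CY^2}{n_1\Delta^4}.
\]
Thus \eqref{eq:FG} also holds if $\rho<Y\le8r$.

In the remaining case $Y>\max\{\rho,8r\}$, we use the bound $CF$ of Lemma~\ref{lem:bil}. Here $Y\le2(Y-\E Y)$, because $\E Y\le4r$. By \eqref{eq:Y}, this case contributes at most $Cm\Var Y/(n_1\Delta^4)\le C\sigma^4/\Delta^4$.

It remains to average the bounds that follow from \eqref{eq:FG}. The variable $\rho/r=\tr S/T$ has mean at most $4$ and, by Lemma~\ref{lem:kurt}, variance at most $C/m$. Put $Z=(\rho/r-4)_+$. Then $\E Z^2\le C/m$ and $R\le5+\min\{Z,m\}$, whence
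\[
\E R^2\le\E R^3\le C(1+m\,\E Z^2)\le C .
\]
Under Assumption~\ref{as:kurt}, the contribution is at most $Ca^4\E R^2\le Ca^4$. Under Assumption~\ref{as:iid}, the term $FG$ contributes at most $Ca^4\E R^3/m\le Ca^4/m$. For the exponential term, $R\le10$ if $Z\le5$, and $R\le2Z$ otherwise. Using $e^{-1/u}\le u^2$ again,
\[
\E e^{-c/(a^2R)}\le e^{-c/(10a^2)}+Ca^4\,\E Z^2\le e^{-c/(10a^2)}+Ca^4/m .
\]
Adding the contributions proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:rates}}\label{pf:rates}

Under \eqref{eq:scale}, $\sigma^4/\Delta^4\asymp p^{-2}$ and $a_m^2\asymp1/(n_1m)$. The statement about the $U$-classifier is Theorem~\ref{thm:U}, whose lower bound was also proved with (E).

The other lower bounds follow from Theorem~\ref{thm:lower} when its conditions on $p$ hold. If the condition in (b) fails, then $p\le5n_2$; if that in (c) fails, then $p\le3n_1$. In either case $p^{-2}$ dominates the corresponding rate, and part (a) suffices.

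For the upper bounds apply Theorem~\ref{thm:upper}. With $m=\lfloor n_1/4\rfloor\asymp n_1$, both exponential terms are $O(n_1^{-5})$. With $m=\min\{\lfloor n_2/4\rfloor,p\}$, we have $m\sigma^2\le T$. If $m=p$, all terms are $O(p^{-2})$. Otherwise $m\asymp n_2$, and the exponential terms are $O(n_2^{-5})$.

The claim for bounded $n_2/n_1$ follows from $\epsilon^*(\cI_=)\le\epsilon^*(\cI)\le\epsilon^{\lin}(\cI)$ and the same inequalities for $\cK$. \qed

\subsection{Proof of Theorem \ref{thm:vote}}\label{pf:vote}

We may assume that $n_1$ exceeds a large constant, since otherwise $J$ is bounded and the first two inequalities are trivial. Put $\beta=1/(16\gamma)$ and $Y=\delta'W\delta/(T\|\delta\|^2)$. Then $\E Y^2\le Cn_2^2/p^2$.

Apply Lemma~\ref{lem:low} to the differences from each population. Outside an event of probability at most $4e^{-cn_1}+Cn_2^2/p^2$, we have
\[
\Sigma_i\le\frac{CT}{n_i}Q^{-1},\quad i=1,2,\qquad\text{and}\qquad Y\le1 .
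\]
Condition on such a pilot. Then $s\ge\|\delta\|^2/(1+Y)\ge cT$. The matrix $Q^{1/2}\Lambda_i$ has squared operator norm at most $CT/n_i$ and squared Frobenius norm at most $T$. Hence
\begin{equation}\label{eq:Bij}
\|\Lambda_i'Q\Lambda_j\|_{\op}^2\le\frac{CT^2}{n_in_j},\qquad
\|\Lambda_i'Q\Lambda_j\|_F^2\le\frac{CT^2}{\max\{n_i,n_j\}} .
\end{equation}
Since $(I-Q)^2\le W/T$,
\[
\delta'Q\Sigma_iQ\delta\le2\delta'\Sigma_i\delta+2T\|(I-Q)\delta\|^2\le2(\sigma^2+TY)\|\delta\|^2 .
\]
A linear term is thus large with conditional probability at most $C(p^{-1}+Y)^2$, whose expectation is at most $Cn_2^2/p^2$.

Each block has size at least $n_1/(4J)$. By \eqref{eq:Bij}, Lemma~\ref{lem:bil} applies with
\[
F\le\frac{CJ}{n_1n_2},\qquad G\le\frac{CJ}{n_1^2n_2}
\]
to $V_2$ and $z_0'Q\bar z_2$, and also to $z_0'Q\bar z_1$ when $x_0$ comes from $\pi_2$. Note that $e^{-c/F}\le e^{-cJ}$ after adjusting $c$. For a given block, call these terms and the linear term \emph{controlled}. The probability that a controlled term is large, averaged over the pilots under consideration, is bounded by the right side of the relevant inequality in the theorem.

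Call a block \emph{bad} if its $V_1$ is large. For $V_1$, \eqref{eq:Bij} gives $F\le C/n_1$. Since $n_1$ is large, the blocks are bad independently, each with conditional probability at most $\beta/4$.

Suppose that $x_0$ comes from $\pi_2$. A block has a positive score only if it is bad or has a large controlled term. By Hoeffding's inequality, the probability of at least $\beta J/2$ bad blocks is at most $e^{-cJ}$. By Markov's inequality, the probability that at least $\beta J/2$ blocks have a large controlled term is at most $2/\beta$ times the probability for one block. This bounds $\pi(1|2)$.

Suppose that $x_0$ comes from $\pi_1$. The controlled terms $\delta'Q(z_0-\bar z_2)$, $z_0'Q\bar z_2$ and $V_2$ are now common to all blocks. Condition also on $x_0$ and the second sample, and assume that none of these terms is large. By \eqref{eq:dec}, a block has a positive score whenever it is not bad and $z_0'Q\bar z_1\ge0$. By Lemma~\ref{lem:kurt}, this happens with probability at least $1/(4\gamma)-\beta/4\ge2\beta$, independently across blocks. By Hoeffding's inequality, fewer than $\beta J$ scores are positive with probability at most $e^{-2\beta^2J}$. This bounds $\pi(2|1)$ and proves the first two inequalities.

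Finally, choose $J\asymp\log n_2$ so that $e^{-cJ}\le n_2^{-5}$. This is possible when $n_1\ge C_0\log n_2$. For $p\ge n_2^4$ we have $n_2^2/p^2\le n_2^{-6}$, which gives the upper bounds in \eqref{eq:sandwich}. The lower bounds and the comparison with linear classifiers follow from Theorem~\ref{thm:rates}. \qed

\end{document}
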